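# When the remedy teaches threats: a patient Q-learning incumbent learns to discipline an exploring entrant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letting only one pricing algorithm experiment has been proposed as a remedy for algorithmic seeming collusion. We show that it can produce genuine collusion. Two firms run tabular Q-learning in a generic duopoly with substitute products and finitely many prices. The incumbent starts from optimistic valuations, conditions on its rival's last price and never explores. The entrant explores at a constant rate. We let the incumbent's discount factor $\delta$ tend to one, with the entrant's parameters fixed. On horizons much longer than $1/(1-\delta)$, and up to an exponential in it, the incumbent then uses its best reaction function in almost all periods. "Best" refers to an explicit weighted average of its profits against the entrant's exact dynamic best response, which the entrant learns. When exploration is rare, profits above the static Stackelberg level are sustained by price cuts that deter the entrant's deviations, and they disappear if the algorithms have no memory or the entrant is myopic. In the benchmark logit market, the incumbent's limit profit is at least 0.422, against 0.242 under either control and 0.223 at Nash.

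**Keywords:** Algorithmic pricing, Q-learning, tacit collusion, sequential entry, commitment.

## 1 Introduction

Pricing algorithms that learn from their own profits often end up charging high prices. The appropriate policy response depends on whether threats hold these prices in place.

Calvano et al. [2020] (henceforth CCDP) found that Q-learners respond to forced deviations with temporary price wars, and read this as collusion. Lambin [2024] showed that both the prices and the wars can be by-products of simultaneous experimentation. The high prices survive when memory is removed, and the wars survive when the agents are myopic. He recommends preventing algorithms from experimenting together, for instance through sequential entry. He also points out that conclusive proof is still lacking that independent algorithms generate, with high probability, punishments that actually sustain high prices.

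This paper gives such a proof, in the environment that his remedy creates. An incumbent keeps updating its Q-matrix but has stopped exploring, while an entrant explores at a constant rate. Theorem 1 shows that an optimistic and sufficiently patient incumbent behaves as if it could commit. Among all maps from the entrant's last price to its own next price, it selects one that maximizes a weighted average of its profits against the entrant's dynamic best response. The entrant learns that response. Theorem 2 shows that, when exploration is rare, any gain over the static Stackelberg profit is due to punishments and vanishes in the memoryless and myopic controls.

We analyze the stochastic algorithms themselves, with no mean-field or continuous-time approximation. Three restrictions apply.

- The incumbent's discount factor tends to one while the entrant's stays fixed, and the proof gives no useful numerical threshold.
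- The incumbent's state is its rival's last price, as in Klein [2021], rather than the pair of last prices used by CCDP.
- The threat is one-sided. The entrant best-responds, but the incumbent need not.

Several theoretical results precede ours. For memoryless Q-learners, Banchio and Mantegazza [2022] explain high prices without punishments. Dolgopolov [2024] and Xu and Zhao [2026] show that competition is stochastically stable under $\epsilon$-greedy exploration in the games they study, and the latter also explain why sequential entry promotes competition there. With memory, Bertrand et al. [2025] prove cooperation for self-play in the prisoner's dilemma, and Possnig [2023] obtains collusion with positive probability for a class of reinforcement learners.

The closest results are those of Liu et al. [2026] and Wang and Wu [2026]. The former give conditions under which two finite-precision Q-learners with memory cooperate with positive limiting frequency in the prisoner's dilemma. The latter obtain selection of collusive approximate equilibria, for agents that test beliefs in episodes and compute smooth best responses. Both treat the players symmetrically, which we do not. In return, we obtain frequency one, general price grids and a characterization of the selected strategies, for independent tabular Q-learners. We know of no earlier result of this kind.

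The value of committing to a reaction function is well understood (Salcedo [2015], Brown and MacKay [2023], Press and Dyson [2012]), and algorithms can be designed to search for a commitment (Gerstgrasser and Parkes [2023]). Here nobody chooses the commitment or designs the search. In this respect Theorem 1 resembles the reputation results of Fudenberg and Levine [1989] and Evans and Thomas [1997], without types or beliefs. The idea that a slowly falling aspiration level selects good outcomes comes from the satisficing literature (Pazgal [1997], Karandikar et al. [1998]), which Compte [2023] compares with Q-learning. The monotonicity of a greedy learner's unused valuations appears in Sarin and Vahid [1999] and Liu et al. [2026].

Section 2 revisits the remedies. Section 3 develops the theory, and Section 4 applies it to the market of CCDP. Section 5 discusses policy and Section 6 concludes. Two proofs are in the Appendix.

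## 2 The proposed remedies reexamined

### 2.1 Both remedies leave one algorithm updating without exploring

Lambin [2024, Section 5] simulates two remedies. In the first, an incumbent trains as a monopolist and may not explore after entry. In the second, one of two trained agents must keep exploring at a small constant rate. In both cases the other algorithm continues to update and to play greedily. With a common discount factor of 0.95, his simulated prices end up close to Nash.

The theoretical support for the remedies is that exploring in turn yields best-response dynamics. That argument holds the idle agent's price fixed while its rival experiments. An idle agent with memory, however, offers its rival a whole reaction function, and revises it when disappointed. We study which reaction functions survive these revisions.

### 2.2 What would count as genuine collusion?

We follow Harrington [2018] and Lambin in asking for a causal link between one firm's current price and its rival's future conduct. We require three properties.

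1. A deviation that raises current profit triggers a price cut, and the ensuing losses make it unprofitable.
2. The additional profit disappears when the algorithms have no memory.
3. It also disappears when the threatened algorithm is myopic.

## 3 A theory of one-sided exploration

### 3.1 Stage game and notation

The incumbent chooses a price $a\in A$ and the entrant simultaneously chooses $b\in B$. Both sets are finite, with $|A|\ge2$ and $m=|B|\ge3$. Their profits are $u(a,b)\in[0,1]$ and $w(a,b)$ respectively.

**Assumption 1** (substitutes). *The profit $u$ is strictly increasing in $b$, and $w$ is nondecreasing in $a$.*

Let $\underline b$ be the entrant's lowest price. Write $\underline u=\max_a u(a,\underline b)$ for the incumbent's minmax profit, and $\bar u=\max_{a,b}u(a,b)$.

We consider two regimes. *With memory*, the incumbent's state is $s_t=b_{t-1}\in S=B$, and the entrant's state is $(a_{t-1},b_{t-1})$. *Without memory*, each algorithm has a single state. In both regimes, $[b]$ denotes the incumbent's state after the entrant posts $b$. A *reaction function* is a map $\sigma:S\to A$.

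### 3.2 The two algorithms

The incumbent has learning rate $\alpha\in(0,1)$, discount factor $\delta$ and Q-matrix $Q_t$. Put $h=1-\delta$ and $V_t(s)=\max_aQ_t(s,a)$. Let $\sigma_t(s)$ be the maximizing price, with ties broken in a fixed order. The incumbent posts $a_t=\sigma_t(s_t)$, earns $u_t=u(a_t,b_t)$, and updates one entry:

$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(u_t+\delta V_t(s_{t+1})\big).\tag{1}$$

**Assumption 2** (optimism). *For a fixed $g_0>\underline u$, all entries of $Q_0$ lie in $[g_0/h,\,1/h]$.*

Sequential entry corresponds to $g_0=\bar u$. Indeed, suppose the incumbent's pre-entry profits $\pi^0(a)$ lie in $[0,1]$, with $\max\pi^0>\bar u$. A trained monopolist enters every state with valuations $\pi^0(a)+\delta\max\pi^0/h$, which satisfy the assumption for $\delta$ near one.

The entrant applies the same updating rule to its own state and profit. It has learning rate $\alpha'\in(0,1]$, discount factor $\gamma\in[0,1)$ and an arbitrary fixed initial matrix. In each period it draws its price uniformly with probability $\epsilon\in(0,1]$, and otherwise plays greedily. After any history, every sequence of $n$ entrant prices therefore has probability at least $\rho^n$, where $\rho=\epsilon/m$.

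Against a fixed $\sigma$, the entrant's optimal values solve

$$q_\sigma(s,b)=w(\sigma(s),b)+\gamma J_\sigma([b]),\qquad J_\sigma(s)=\max_bq_\sigma(s,b).\tag{2}$$

**Assumption 3** (no ties). *For every $\sigma$ and $s$, the function $q_\sigma(s,\cdot)$ has a unique maximizer $\beta_\sigma(s)$.*

This assumption is generic. If each $w(a,\cdot)$ is one-to-one, it fails for at most finitely many $\gamma$. The reason is that a tie makes $\gamma$ a root of one of finitely many rational functions, none of which vanishes at zero.

Throughout, only $\delta$ and the horizon vary. Positive constants $c$ and $C$ may change from line to line, but never depend on $\delta$, the horizon or the history. "Date $t$" means the start of period $t$.

### 3.3 What each algorithm learns from a reaction function

**The incumbent.** A *switch* occurs in period $t$ if $\sigma_{t+1}\ne\sigma_t$. Let $U_t(s)$ be the second-largest entry in row $s$, counted with multiplicity. Let $F_t$, the *floor*, be the smallest entry of the whole matrix. Put

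$$M_t=\max_sV_t(s),\qquad L_t=\min_sV_t(s),\qquad D_t=M_t-L_t.$$

All entries remain in $[0,1/h]$. Hence $r_t=u_t-hV_t(s_{t+1})$ lies in $[-1,1]$, and (1) reads

$$Q_{t+1}(s_t,a_t)=(1-\alpha)V_t(s_t)+\alpha V_t(s_{t+1})+\alpha r_t.\tag{3}$$

Thus $hV_t$ acts as an aspiration level. We track it through the weighted average

$$X_t=\frac{\sum_sV_t(s)-\alpha V_t(s_t)}{|S|-\alpha}\in[L_t,M_t].$$

Finally, let $\omega_t=1-\alpha\mathbf 1\{s_{t+1}=s_t\}$ and $c_0=\alpha/(|S|-\alpha)$.

**Lemma 1.**

*(a) $M_{t+1}\le M_t+1$, $L_{t+1}\ge L_t-1$ and $F_{t+1}\ge\min(F_t,L_t-1)$.*

*(b) $F_t$ and each $U_t(s)$ are nonincreasing, and change only at switches. At a switch, $V_{t+1}(s_t)=U_t(s_t)$.*

*(c) We have*

$$X_{t+1}-X_t=c_0\,\omega_tr_t+\xi_t,\tag{4}$$

*where $0\le\xi_t\le D_t+1$, and $\xi_t=0$ unless there is a switch.*

*Proof.* Part (a) follows from (3). Part (b) holds because only the largest entry of a row is ever updated.

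For (c), suppose first that the updated entry remains the largest in its row. If $s_{t+1}\ne s_t$, the numerator of $X$ changes by

$$\alpha\big(V_t(s_{t+1})-V_t(s_t)+r_t\big)-\alpha\big(V_t(s_{t+1})-V_t(s_t)\big)=\alpha r_t.$$

If $s_{t+1}=s_t$, it changes by $(1-\alpha)\alpha r_t$. At a switch, $V_{t+1}(s_t)$ exceeds the updated entry by an amount in $[0,D_t+1]$. This amount enters $X$ with coefficient $\omega_t/(|S|-\alpha)\le1$. □

**The entrant.** Suppose that the incumbent uses $\sigma$, and that the entrant uses $\beta_\sigma$ except when it explores. Then $(s_t,b_t)$ is a finite irreducible Markov chain. Let $\mu_\sigma$ be its stationary distribution, and define

$$\Pi(\sigma)=\mathbb E_{\mu_\sigma}[u_t],\qquad v(\sigma)=\frac{\mathbb E_{\mu_\sigma}[\omega_tu_t]}{\mathbb E_{\mu_\sigma}[\omega_t]},\qquad v^*=\max_\sigma v(\sigma).$$

The number $\Pi(\sigma)$ is the incumbent's average profit from committing to $\sigma$. The number $v(\sigma)$ is the same average with the weights that appear in (4). Section 3.5 relates the two.

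Say that the entrant is *adapted* to $\sigma$ if its greedy price is $\beta_\sigma([b])$ in every state $(a,b)\in\sigma(S)\times B$. Without memory, we require this in its only state.

**Lemma 2.** *Suppose the incumbent uses $\sigma$ forever from a stopping time $\tau$. Conditionally on the history at $\tau$, the following variables have tails bounded by $Ce^{-cx}$.*

*(a) The time until the entrant is permanently adapted to $\sigma$.*

*(b) The variable $\sup_{n\ge0}\big(|\sum_{t=\tau}^{\tau+n-1}\varphi(s_t,b_t)|-\theta n\big)$, for any fixed $\theta>0$ and any fixed $\varphi$ with mean zero under $\mu_\sigma$.*

The proof is in Appendix A.

### 3.4 A patient incumbent: commitment explained

An optimistic incumbent is disappointed by every reaction function, so its valuations fall. They fall by at most one unit per period, and a small decline in the aspiration level requires a fall of order $1/h$. We show that, just below the level $v^*$, such a fall would give the incumbent of order $1/h$ opportunities to lock in its best reaction function. It is unlikely to miss them all.

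Set $g=\min(g_0,v^*)$, and fix a maximizer $\sigma^*$ of $v$. By Assumption 1, the constant best reply to $\underline b$ has value above $\underline u$, so $g>\underline u$. Choose $\eta>0$ such that $g-6\eta>\underline u$ and no value $v(\sigma)$ lies in $[g-6\eta,g)$. Call $\sigma$ *good* if $v(\sigma)\ge g$, and *bad* otherwise. Put

$$d=\eta/h,\qquad y_k=g/h-kd,\qquad\theta=(1-\alpha)\eta/2.$$

Define

$$Y_t=\sup_n\Big(\Big|\sum_{j=t}^{t+n-1}\omega_j\big(u_j-v(\sigma_t)\big)\Big|-\theta n\Big),$$

where the supremum is over those $n\ge0$ with $\sigma_j=\sigma_t$ for $t\le j<t+n$. Until the next switch, play is the same as if $\sigma_t$ were used forever. By Lemma 2, the conditional tail of $Y_t$ is therefore at most $Ce^{-cx}$, also when $t$ is a stopping time.

Since $\omega_j\ge1-\alpha$, any such run of $n$ periods satisfies

$$\begin{aligned}\textstyle\sum_j\omega_jr_j&\ge\theta n-Y_t&&\text{if }v(\sigma_t)-hV_j(s)\ge\eta\text{ for all }s\text{ and all }j\text{ in the run},\\ \textstyle\sum_j\omega_jr_j&\le-\theta n+Y_t&&\text{if }v(\sigma_t)-hV_j(s)\le-\eta\text{ for all }s\text{ and all }j\text{ in the run}.\end{aligned}\tag{5}$$

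We call the run *unbalanced* if one of these two conditions holds.

**Valuations stay close together.** The entrant's experiments keep mixing the rows of the incumbent's matrix.

**Lemma 3.** *There is a constant $K_0$ with the following properties.*

*(a) If $\tau\le\zeta$ are bounded stopping times and $D_\tau\le K_0$ on $\{\tau<\zeta\}$, then $\mathbb E\sum_{\tau\le t<\zeta}D_t^2\le C\,(\mathbb E[\zeta-\tau]+1)$.*

*(b) The probability that $D>K_0$ throughout $[t,t+n]$ is at most $Ch^{-2}e^{-cn}$.*

*(c) If $D_\tau=0$, then $\mathbb E D_{\tau+n}^2\le C$ for all $n$.*

*Proof.* Without memory, $D=0$. With memory, fix a sequence of $\ell=2m^2$ entrant prices in which every ordered pair appears consecutively, and suppose it is played from date $t$.

Put $H_j(s)=V_{t+j}(s)-L_t+j\ge0$. By (3), a transition from $s$ to $s'$ gives $H_{j+1}(s)\ge(1-\alpha)H_j(s)+\alpha H_j(s')$, and the other coordinates do not fall. Some state $s'$ has $H_0(s')=D_t$, and every state makes a transition to $s'$. Hence $H_\ell(s)\ge\kappa D_t$ for all $s$, where $\kappa=\alpha(1-\alpha)^\ell$.

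It follows that $D_{t+\ell}\le(1-\kappa)D_t+2\ell$ with conditional probability at least $\rho^\ell$. We always have $D_{t+1}\le D_t+2$. So, for some $\lambda<1$,

$$\mathbb E[D_{t+\ell}^2\mid\text{history at }t]\le\lambda D_t^2+C.$$

Iterating gives (c). Summing over the blocks of length $\ell$ that start in $[\tau,\zeta)$ gives (a), for any fixed $K_0$. For (b), choose $K_0\ge1$ such that the right side is at most $\frac{1+\lambda}2D_t^2$ when $D_t>K_0$. Then iterate, using $D_t\le1/h$. □

**Experiments can rewrite the reaction function.** The next lemma is deterministic. Its bound $n$ does not depend on $\delta$.

**Lemma 4.** *For all $K,\Gamma>0$ there is $n$ such that the following holds for small $h$, whenever $F_t\ge y_4-1$.*

*(a) If $D_t\le K$ and $s\in S$, some sequence of at most $n$ entrant prices leads to $V(s)\le V_t(s)-1$.*

*(b) If $M_t-F_t\le K$ and $M_t\le y_2$, some sequence of at most $n$ entrant prices leads to a matrix with greedy reaction function $\sigma^*$ and $L\ge\max_sU(s)+\Gamma$.*

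The proof is in Appendix B. Once $\sigma^*$ has such a lead, it tends to keep it.

**Lemma 5.** *There is a constant $\Gamma$ with the following property. Suppose that $\sigma_t=\sigma^*$ and $L_t\ge\max_sU_t(s)+\Gamma$ at a stopping time $t$. Then, with conditional probability at least $1/2$, no further switch occurs before $M$ reaches $y_1$.*

*Proof.* Consider the continuation in which the incumbent uses $\sigma^*$ forever, and let $Y$ be the analogue of $Y_t$ in it. Let $\tilde V$ follow (1) with only the entries $(s,\sigma^*(s))$, all started at $L_t$. The proofs of Lemmas 1 and 3 apply to the associated $\tilde L$, $\tilde D$ and $\tilde X$, with $\xi=0$. The update is monotone, so the true entries $Q(s,\sigma^*(s))$ dominate $\tilde V(s)$ up to and including the first switch.

Suppose that this switch occurs in the $n$-th period, before $M$ has reached $y_1$. Then $\tilde L_{t+n}\le L_t-\Gamma$, which forces $n\ge\Gamma$. By (4) and (5), we also have $\tilde X_{t+n}\ge L_t+c_0(\theta n-Y)$. Hence $\tilde D_{t+n}+c_0Y\ge c_0\theta n$. By Lemma 3(c), the probability that this happens for some $n\ge\Gamma$ is at most

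$$\mathbb P(Y\ge\theta\Gamma/2)+\sum_{n\ge\Gamma}C/n^2.$$

This is below $1/2$ for large $\Gamma$. □

**Switches and unbalanced periods are scarce.** Let $\tau\le\zeta$ be bounded stopping times such that $D_\tau\le K_0$ on $\{\tau<\zeta\}$, and $F_t>y_4$ for $\tau\le t<\zeta$. Split $[\tau,\zeta)$ into *spells*, the maximal intervals on which $\sigma_t$ is constant. Let $N$ be the sum of $1+D_t$ over the periods of $[\tau,\zeta)$ in which a switch occurs.

**Lemma 6.**

*(a) For every $K\ge1$ there is $C_K$ such that, for small $h$,*

$$\mathbb EN\le\frac{C_K}h+\frac CK\big(\mathbb E[\zeta-\tau]+1\big),$$

*where $C$ does not depend on $K$.*

*(b) The expected total length of the unbalanced spells is at most $C/h+C\,\mathbb EN$.*

*Proof.* (a) Switches with $D_t>K$ contribute at most $(2/K)\sum_tD_t^2$, which Lemma 3(a) controls.

Consider a switch with $D_t\le K$. Then $V_{t+1}(s_t)=U_t(s_t)$ and $D_{t+1}\le K+2$. By Lemma 4(a), there is $n$, depending on $K$, such that $U_{t+1+n}(s_t)\le U_t(s_t)-1$ with conditional probability at least $\rho^n$. The sum $\Phi_t=\sum_sU_t(s)$ is nonincreasing and lies in $[0,|S|/h]$. The expected number of such switches is therefore at most

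$$\rho^{-n}\,\mathbb E\sum_{t\ge0}(\Phi_t-\Phi_{t+1+n})\le\rho^{-n}(n+1)|S|/h.$$

Each of them contributes at most $K+1$ to $N$.

(b) Write the spells as $[t_i,t_{i+1})$ for $0\le i\le k$, so that $k\le N$. By (4) and (5), an unbalanced spell satisfies

$$c_0\theta(t_{i+1}-t_i)\le|X_{t_{i+1}}-X_{t_i}|+c_0Y_{t_i}+\xi_{t_{i+1}-1}.$$

The $\xi$ terms sum to at most $N$. Spells start at stopping times, so the expected sum of the $Y_{t_i}$ is at most $C(\mathbb EN+1)$.

For the remaining terms, let $\Lambda_t=\min_{j\le t}M_j$. This process is nonincreasing and lies in $[0,1/h]$. After a switch in period $t$, Lemma 1(b) gives $L_{t+1}\le U_t(s_t)\le U_j(s_t)\le M_j$ for all $j\le t$. Hence $\Lambda_{t+1}\in[L_{t+1},M_{t+1}]$, and $|X_{t+1}-\Lambda_{t+1}|\le D_t+2$. Bounding the first and last spells by $1/h$ each, we get $\sum_i|X_{t_{i+1}}-X_{t_i}|\le3/h+4N$. □

**The floor holds.** We can now show that the incumbent's valuations stop falling in time.

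**Lemma 7.** *There is $c>0$ such that $\mathbb P(F_T\le y_4)\to0$ as $h\to0$, uniformly over $T\le e^{c/h}$.*

*Proof.* Let $\mathcal G$ be the event that, for every $t\le T$, we have $c_0Y_t\le d/8$, and $D\le K_0$ at some date in $[t,t+d/20]$. By Lemmas 2 and 3(b) and a union bound, $\mathbb P(\mathcal G)\to1$ if $c$ is small. On $\mathcal G$, and for small $h$, we have $D_t\le d/8$ whenever $d\le t\le T$.

Let $\tau$ be the first date at which $D\le K_0$ and all entries are within $d/4$ of $y_3$. Let $\zeta$ be the first date from $\tau$ on at which $F\le y_4$ or $M\ge y_1$. Cap both at $T$. Since $F_0\ge y_0$, we have $\tau\ge2d$ whenever $\tau<T$.

*Step 1: on $\mathcal G\cap\{F_T\le y_4\}$, the floor falls by at least $3d/4$ between $\tau$ and $\zeta$.*

Let $\tau_0$ be the first date with $F\le y_3$. Then $3d\le\tau_0\le T-d+1$. Lemma 1(a) gives $L_{\tau_0-1}\le y_3+1$, so $M_{\tau_0}\le y_3+d/8+2$. Within $d/20$ further periods we have $D\le K_0$, with all entries still within $d/4$ of $y_3$. Hence $\tau<T$, and it suffices to show that $F_\zeta\le y_4$.

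Suppose not. Then $\zeta<T$ and $M_\zeta\ge y_1$. From $\tau$ on, every $U(s)$ is at most $y_3+d/4$. Therefore

$$X\le y_3+3d/8\quad\text{at }\tau\text{ and just after each later switch, up to }T.\tag{6}$$

Since $X_\zeta\ge y_1-d/8$, the process $X$ has risen by at least $3d/2$ since the last of these dates. Under a bad reaction function, (4) and (5) limit this rise to $d/8$. So $\sigma_\zeta$ is good.

The floor changes only at switches, so there is a first switch from $\zeta$ on, in some period $t'-1<T$. By (6), $M_{t'}<y_1$. Let $t''$ be the last date before $t'$ with $M\ge y_1$. Then $X_{t''+1}\ge y_1-d/8-1$. On $[t''+1,t')$ the reaction function is good and $hV<g-\eta$. By (4) and (5), $X_{t'}\ge y_1-d/4-1$, which contradicts (6).

*Step 2: few periods of $[\tau,\zeta)$ have large $D_t$.*

On this interval all entries lie between $y_4$ and $y_1$, so every spell is unbalanced. Combine the two parts of Lemma 6, with $K$ so large that the resulting coefficient of $\mathbb E[\zeta-\tau]$ on the right is below $1/2$. This gives $\mathbb E[\zeta-\tau]\le C/h$.

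Now let $K$ be arbitrary. By Lemma 3(a) and Markov's inequality, the probability that at least $d/4$ periods of $[\tau,\zeta)$ have $D_t>K$ is at most $C/K^2$.

*Step 3: the other periods offer many chances to lock in.*

Call $t\in[\tau,\zeta)$ *tight* if $M_t-F_t\le K+1$. The floor falls by at most one in a period, and only if $L_t<F_t+1$. In that case, either $t$ is tight or $D_t>K$. On the event of Step 1, and outside the exceptional event of Step 2, the floor therefore falls by at least $d/2$ during tight periods.

At a tight date, $M_t\le y_2$ for small $h$. Lemmas 4(b) and 5 then give $n$, depending on $K$, such that $F_\zeta\ge F_t-n$ with conditional probability at least $p=\rho^n/2$.

Let $t_1$ be the first tight date, and let $t_{j+1}$ be the first tight date with $F<F_{t_j}-n$. Given the history at $t_j$, the date $t_{j+1}$ exists with probability at most $1-p$. From $t_j$ until $t_{j+1}$, or until $\zeta$ if there is no $t_{j+1}$, tight periods lower the floor by at most $n+1$. A total fall of $d/2$ in tight periods thus has probability at most $(1-p)^{d/(2n+2)-1}$, which tends to zero.

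We conclude that $\limsup\mathbb P(F_T\le y_4)\le C/K^2$ for every $K$. □

**Theorem 1.** *Let Assumptions 1–3 hold, with or without memory, and fix $\alpha,\alpha',\gamma$ and $\epsilon$. There is $c>0$ with the following property. Let $\delta\to1$, with a horizon $T$ such that*

$$(1-\delta)T\to\infty\qquad\text{and}\qquad T\le e^{c/(1-\delta)}.$$

*Then the expected fraction of periods $t<T$ in which*

$$v(\sigma_t)\ge\min(g_0,v^*)\quad\text{and the entrant is adapted to }\sigma_t$$

*tends to one. Moreover, $T^{-1}\sum_{t<T}\big(u_t-\Pi(\sigma_t)\big)\to0$ in $L^1$.*

*In particular, under sequential entry ($g_0=\bar u$), the reaction function $\sigma_t$ maximizes $v$ in all but a vanishing fraction of periods.*

*Proof.* Let $\tau$ be the first date with $D\le K_0$, and let $\zeta$ be the first date from $\tau$ on with $F\le y_4$. Cap both at $T$. Lemma 3(b) gives $\mathbb E\tau=O(\log(1/h))$, and Lemma 7 gives $\mathbb P(\zeta<T)\to0$. The periods outside $[\tau,\zeta)$ are therefore negligible.

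By Lemma 6(a), $\limsup\mathbb EN/T\le C/K$ for every $K$, so $\mathbb EN=o(T)$. Every spell with a bad reaction function is unbalanced, because $F>y_4$. By Lemma 6(b), these spells have expected total length $o(T)$.

By Lemma 2(a), the entrant fails to be adapted in at most $C(\mathbb EN+1)=o(T)$ periods in expectation. Finally, apply Lemma 2(b) in each spell to $u_t-\Pi(\sigma)$, with any slope $\theta'>0$. The absolute value of the sum over $[\tau,\zeta)$ has expectation at most $\theta'T+o(T)$. □

The upper limit on the horizon has a simple source. For fixed $\delta$, the entrant eventually posts its lowest price for long enough to destroy the incumbent's optimism.

The proof uses only two facts about the entrant: every price has probability at least $\rho$, and Lemma 2 holds. The theorem thus covers other entrants too. One example records the incumbent's latest response in each state and, when not exploring, best-responds to this record with the incumbent's own discount factor and a fixed tie-breaking rule. Its response is independent of $\delta$ near one, since it compares finitely many rational functions of $\delta$. The essential asymmetry is that the entrant adapts quickly relative to the incumbent's horizon.

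### 3.5 Algorithms in play mode: genuine punishments

Under sequential entry, freeze both matrices at a date drawn uniformly below $T$. By Theorem 1, with probability tending to one, the incumbent uses a maximizer $\sigma$ of $v$ and the entrant is adapted to it. Without exploration, play follows $s\mapsto[\beta_\sigma(s)]$ and reaches a *cycle*, possibly of length one. The response $\beta_\sigma$ and its cycles do not depend on $\epsilon$.

Let $BR(a)$ be the entrant's static best reply, which is unique by Assumption 3. The static Stackelberg profit is $u^S=\max_au(a,BR(a))$. Call a pair $(a,b)$ *enforceable* if, for some punishment price $a^-\in A$,

$$\gamma\big[w(a,b)-w(a^-,b)\big]>\max_{a'\in\{a,a^-\}}\ \max_{b'}\big[w(a',b')-w(a',b)\big].\tag{7}$$

**Theorem 2.** *Let Assumptions 1 and 3 hold. For each $\epsilon$, let $\sigma_\epsilon$ be any maximizer of $v$, as selected in Theorem 1 under sequential entry.*

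*(a) Without memory, or if $\gamma=0$, we have $\Pi(\sigma_\epsilon)\to u^S$ as $\epsilon\to0$.*

*(b) With memory, every enforceable pair $(a,b)$ satisfies*

$$\liminf_{\epsilon\to0}v(\sigma_\epsilon)\ge u(a,b),\qquad\liminf_{\epsilon\to0}\Pi(\sigma_\epsilon)\ge\bar u-\frac{\bar u-u(a,b)}{1-\alpha}.$$

*If each $\beta_\sigma$ has a single cycle, then for small $\epsilon$ the function $\sigma_\epsilon$ maximizes the incumbent's average profit on the cycle among all reaction functions. That profit is at least $u(a,b)$.*

*(c) With memory, suppose that a deviation $b'$ raises the entrant's current profit in state $s$, so that $w(\sigma(s),b')>w(\sigma(s),\beta_\sigma(s))$. Then the incumbent answers it with a strictly lower price,*

$$\sigma(b')<\sigma(\beta_\sigma(s)),$$

*and the entrant's discounted loss exceeds its gain, however it plays afterwards. Such deviations exist on every cycle whose average incumbent profit exceeds $u^S$. If some enforceable pair has $u(a,b)>u^S$, then $\sigma_\epsilon$ has such a cycle for all small $\epsilon$.*

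*Proof.* (a) In both cases $\beta_\sigma(s)=BR(\sigma(s))$. Hence $Z=u^S-u_t$ is nonnegative unless the entrant explores. The constant Stackelberg price gives $v^*\ge u^S-O(\epsilon)$, so $\mathbb E[\omega_tZ]\le O(\epsilon)$ under $\mu_{\sigma_\epsilon}$. Since $\omega_t\ge1-\alpha$, it follows that $\mathbb E|Z|=O(\epsilon)$.

(b) Let $\sigma$ post $a$ after $b$, and $a^-$ after any other price. If the entrant always posts $b$, its value in state $b$ exceeds its value in any other state by $w(a,b)-w(a^-,b)$. Condition (7) makes every one-period deviation unprofitable. Thus $\beta_\sigma\equiv b$ and $v(\sigma)\to u(a,b)$, which gives the first inequality. The second follows because, for any $\sigma$,

$$(1-\alpha)\big(\bar u-\Pi(\sigma)\big)\le\mathbb E_{\mu_\sigma}[\omega_t(\bar u-u_t)]\le\bar u-v(\sigma).$$

As $\epsilon\to0$, every limit point of $\mu_\sigma$ is invariant under play without exploration. It is therefore a mixture of uniform distributions on cycles. The weight $\omega_t$ is constant on each cycle, so every limit point of $v(\sigma)$ is a convex combination of the cycles' average profits. With single cycles, the last claim follows because there are finitely many $\sigma$.

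(c) Optimality in (2) gives

$$\gamma\big[J_\sigma(\beta_\sigma(s))-J_\sigma(b')\big]>w(\sigma(s),b')-w(\sigma(s),\beta_\sigma(s))>0.$$

By (2) and Assumption 1, $J_\sigma(s)$ is a nondecreasing function of $\sigma(s)$. Hence $\sigma(b')<\sigma(\beta_\sigma(s))$. On a cycle with no such deviation, the entrant always plays a static best reply, so the incumbent earns at most $u^S$. The final claim follows from the first inequality in (b) and the description of the limit points of $v(\sigma)$. □

The single-cycle condition holds for generic $w$ when $\gamma$ is close enough to one. Two cycles of $\beta_\sigma$ use disjoint sets of entrant prices, so generically they give the entrant different average profits. A patient entrant would jump from the worse cycle to the better one. Under this condition, play returns to the cycle within $m$ periods of any deviation by the entrant. A profitable undercut is then followed by a price cut and a recovery, as in CCDP, and here the price cut is what deters it.

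## 4 Numerical application

We evaluate the bounds in the baseline market of CCDP. The figures are direct evaluations of the profit function and involve no simulation. Profits are

$$u(a,b)=w(b,a)=\frac{(a-1)e^{4(2-a)}}{1+e^{4(2-a)}+e^{4(2-b)}}.$$

Both firms choose among 15 equally spaced prices from $p_1=1.4277$ to $p_{15}=1.9702$. We take $\alpha=0.15$ and $\gamma=0.95$. If necessary, an arbitrarily small perturbation of $w$ and $\gamma$ secures Assumption 3 without affecting the strict inequalities below.

Consider the pair $(p_9,p_{15})=(1.7377,1.9702)$, with punishment price $p_1$. The left side of (7) is $0.95\,(0.2194-0.0911)\approx0.122$. The entrant's largest current gain is $0.3375-0.2194\approx0.118$ against $p_9$, and $0.2041-0.0911\approx0.113$ against $p_1$. The pair is therefore enforceable.

This pair gives the incumbent $0.4228$, while $\bar u=0.4270$. The Stackelberg outcome on the grid is $(p_8,p_5)$. Theorems 1 and 2 yield the three sequential-entry rows of Table 1.

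| Environment | Incumbent's profit |
|---|---|
| Static Nash equilibrium (continuous prices) | 0.223 |
| Sequential entry, no memory | 0.242 |
| Sequential entry, memory, myopic entrant | 0.242 |
| Symmetric joint-profit maximum | 0.337 |
| Sequential entry, memory, $\gamma=0.95$ | at least 0.422 |

*Table 1: Average profit per period. The sequential-entry rows are limits as $\delta\to1$ and then $\epsilon\to0$.*

No entrant price below $p_{15}$ lets the incumbent earn more than $0.414$. In the limit, the entrant must therefore post the highest price on the grid in more than 60% of periods. The outcome is also nearly optimal for both algorithms. The entrant's greedy strategy is an exact best response, and no strategy could raise the incumbent's average profit by more than 1.2%.

These results do not contradict Lambin's simulations, in which both discount factors are 0.95. They show that the competitive outcome he observes is not guaranteed by the exploration protocol.

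## 5 Policy implications

First, preventing simultaneous experiments is not a sufficient safeguard. Because the incumbent does not explore, it never refreshes the valuations of the prices it has abandoned, and this allows it to hold on to a threat. Because the entrant does explore, it discovers the threat and complies. Theorem 1 also bears on the second remedy. If the idle algorithm is patient enough, and all its valuations are at least $g_0/(1-\delta)$ when the remedy starts, it retains a weighted average profit of at least $\min(g_0,v^*)$.

Second, restrictions on information and on experimentation can be complements. Lambin shows that hiding rivals' prices fails when the algorithms experiment together. We show that one-sided experimentation can fail when prices are observed. Combining the two measures brings our limit outcome back to the static Stackelberg profit, although generally not to Nash.

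Third, the memoryless and myopic controls do discriminate between mechanisms. They reject the collusive reading in Lambin's setting and confirm it in ours. An audit should run these controls as well as forcing deviations.

## 6 Conclusion

A greedy, optimistic and sufficiently patient Q-learner, facing an exploring rival that adapts faster, selects its best reaction function, as measured by an explicit weighted average of profits. When exploration is rare and this function earns more than the static Stackelberg profit, it does so through punishments that the rival has learned to avoid. Independent tabular Q-learners can thus generate, with probability tending to one, a reward and punishment scheme that causes high prices.

Our proof waits for particular sequences of experiments, so it says little about how patient the incumbent must be in practice. It also does not cover two equally patient Q-learners, or an incumbent that conditions on both past prices. These questions remain open.

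## References

M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

Q. Bertrand, J. Duque, E. Calvano, and G. Gidel. Self-play Q-learners can provably collude in the iterated prisoner's dilemma. *International Conference on Machine Learning*, 2025.

Z. Y. Brown and A. MacKay. Competition in pricing algorithms. *American Economic Journal: Microeconomics*, 15(2), 2023.

E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110(10), 2020.

O. Compte. Learned collusion. arXiv:2304.12647, 2023.

A. Dolgopolov. Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior*, 144, 2024.

R. Evans and J. P. Thomas. Reputation and experimentation in repeated games with two long-run players. *Econometrica*, 65(5), 1997.

D. Fudenberg and D. K. Levine. Reputation and equilibrium selection in games with a patient player. *Econometrica*, 57(4), 1989.

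M. Gerstgrasser and D. C. Parkes. Oracles & followers: Stackelberg equilibria in deep multi-agent reinforcement learning. *International Conference on Machine Learning*, 2023.

J. E. Harrington. Developing competition law for collusion by autonomous artificial agents. *Journal of Competition Law and Economics*, 14(3), 2018.

R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80(2), 1998.

T. Klein. Autonomous algorithmic collusion: Q-learning under sequential pricing. *RAND Journal of Economics*, 52(3), 2021.

X. Lambin. Less than meets the eye: simultaneous experiments as a source of algorithmic seeming collusion. Working paper, ESSEC Business School, 2024.

H. Liu, Z. Xu, and W. Zhao. Memory-based algorithmic collusion. arXiv:2612.18408, 2026.

A. Pazgal. Satisficing leads to cooperation in mutual interests games. *International Journal of Game Theory*, 26, 1997.

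C. Possnig. Reinforcement learning and collusion. Working paper, University of Waterloo, 2023.

W. H. Press and F. J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *Proceedings of the National Academy of Sciences*, 109(26), 2012.

B. Salcedo. Pricing algorithms and tacit collusion. Working paper, Pennsylvania State University, 2015.

R. Sarin and F. Vahid. Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior*, 28(2), 1999.

H. Wang and M. Wu. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306, 2026.

Z. Xu and W. Zhao. Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

# APPENDIX

## A The entrant adapts: proof of Lemma 2

The entrant's matrix stays in a fixed bounded set, because $\gamma<1$. With memory, its state lies in $\sigma(S)\times B$ from date $\tau+1$ on. There its environment is deterministic, and the optimal value of price $b'$ in state $(a,b)$ is $q_\sigma(b,b')$.

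Let $E$ be the largest error of its entries on these states, relative to $q_\sigma$. An update replaces an error of size $e$ by one of size at most $(1-\alpha')e+\alpha'\gamma E$. So $E$ never increases, and it shrinks by the factor $1-\alpha'(1-\gamma)$ over any interval in which all these entries are updated.

All of them are updated during a fixed sequence of prices that contains every triple in $B^3$ consecutively. That sequence has probability bounded away from zero after every history. After a bounded number of its occurrences, $E$ is below half the smallest gap between a best and a second-best value in (2). The entrant is then permanently adapted. The stopping time $\tau'$ at which these occurrences are completed has a uniformly exponential delay $\tau'-\tau$. The same argument applies to the single row of a memoryless entrant. This proves (a).

From $\tau'$ on, $(s_t,b_t)$ is the finite irreducible chain with stationary law $\mu_\sigma$. By Poisson's equation, the sum of $n$ consecutive values of $\varphi$ is a martingale with bounded increments plus a bounded term. By Azuma's inequality, its absolute value exceeds $\theta n+x$ with probability at most $Ce^{-c(n+x)}$. Sum this bound over $n$. The periods before $\tau'$ contribute at most $(\tau'-\tau)\max|\varphi|$, which proves (b). □

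## B Rewriting the reaction function: proof of Lemma 4

Let $z=[\underline b]$ and $R=3/(\alpha(1-\alpha))$. We construct the sequences assuming that $r\le-\eta$ whenever the entrant posts $\underline b$, and obtain a bound $n$ on their length that does not depend on $h$. For small $h$, all entries stay above $y_5$ during $n$ periods. Since $\underline u<g-6\eta$, this justifies the assumption.

Each sequence begins with $\underline b$, which moves the state to $z$.

**Rounds.** A *round at $s$* starts and ends in state $z$.

If $s=z$, the entrant posts $\underline b$ once. By (3), the greedy entry of row $z$ falls by an amount between $\alpha\eta$ and $1$.

If $s\ne z$, the entrant posts $\underline b$ until $V(z)\le V(s)-R$, then posts $s$, and then posts $\underline b$. The move from $z$ to $s$ does not lower $V(z)$, and leaves it at most $V(s)-(1-\alpha)R+1$. The move back lowers the greedy entry of row $s$ by at least $\alpha(1-\alpha)R-2=1$.

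In both cases, a round has the following properties.

- It changes only rows $s$ and $z$, and does not raise $M$.
- It lowers the greedy entry of row $s$ by at least $\alpha\eta$, and leaves the rest of that row unchanged.
- Its length is bounded in terms of an upper bound on $V(z)-V(s)$ at its start.

**Part (a).** Repeat rounds at $s$ until $V(s)\le V_t(s)-1$. Since $M\le V_t(s)+K+1$ throughout, the number of rounds and their lengths are bounded in terms of $K$.

**Resetting a row.** For part (b), measure all entries from the level $F_t-H$, where the constant $H\ge1$ is chosen below. After the first period, all entries lie in $[H-1,H+K+1]$. To *reset* row $s$, repeat rounds at $s$ until $V(s)\le0$ and $\sigma^*(s)$ is the greedy price in that row.

Suppose that $\phi\le0$ is a lower bound on all entries when a reset starts. We claim that $\phi-2R-4$ is a lower bound throughout the reset.

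In a round, every entry of row $z$ that is lowered remains at least $V(s)-R-1$. The new entry of row $s$ is at least $\min(V(s),V(z))-1$, evaluated just before its update. Hence rounds that start with $V(s)>0$ keep row $z$ at or above $\phi-R-1$, and row $s$ at or above $\phi-R-2$.

Once $V(s)\le0$, a round takes place only if $\sigma^*(s)$ is not greedy. Its entry is therefore untouched, and $V(s)\ge\phi-R-2$ from then on. Row $z$ stays at or above $\phi-2R-3$, and row $s$ at or above $\phi-2R-4$. This proves the claim. It also shows that the reset ends after a number of periods bounded in terms of $\phi$ and the initial value of $M$.

**Part (b), with memory.** List the states other than $z$ as $x_1,\dots,x_{m-1}$, and put $x_m=x_1$. The entrant proceeds as follows.

1. For $i=1,\dots,m-1$, it resets row $x_i$ and then posts $x_i$, $x_{i+1}$ and $\underline b$.
2. It resets row $z$ and then posts $x_1$.

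By the claim and Lemma 1(a), all entries remain at least $-m(2R+7)$, a bound independent of $H$. The total length is bounded in terms of $H$ and $K$. Below, $O(1)$ denotes terms bounded independently of $H$.

For $i\le m-2$, row $x_{i+1}$ has not been updated since the first period when the move from $x_i$ to $x_{i+1}$ takes place. By (3), this move raises $Q(x_i,\sigma^*(x_i))$ to at least $\alpha H-O(1)$.

Since $m\ge3$, row $x_1$ has already been raised when $i=m-1$. The move from $x_{m-1}$ to $x_1$ raises $Q(x_{m-1},\sigma^*(x_{m-1}))$ to at least $\alpha^2H-O(1)$. The return to $z$ leaves $Q(x_1,\sigma^*(x_1))$ at least $\alpha(1-\alpha)H-O(1)$. The final move raises $Q(z,\sigma^*(z))$ to at least $\alpha^2(1-\alpha)H-O(1)$.

For large $H$, each of these entries is positive and so stays greedy. The other entries of each row are at most zero after its reset, and are never updated again. The final reaction function is thus $\sigma^*$, and

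$$L-\max_sU(s)\ge\alpha^2(1-\alpha)H-O(1).$$

Choose $H$ so that the right side is at least $\Gamma$.

**Part (b), without memory.** Take $H=1$ and reset the only row. The entrant then repeatedly posts its highest price, which gives the incumbent at least $v(\sigma^*)\ge g$. For small $h$ we have $V\le y_1$ throughout, so each period raises the greedy entry by at least $\alpha\eta$. After $\lceil\Gamma/(\alpha\eta)\rceil$ periods, its lead is at least $\Gamma$. □
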